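# The Worst-Case Memory Cost of Gossip on a Spanning Tree in Games on Graphs of Polynomial Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash equilibrium seeking in strictly monotone graphical games, where players store estimates of individual actions and communicate over a subgraph of the interference graph. Salehisadaghiani and Pavel use the least possible number of estimates, but their communication graph must contain a maximal triangle-free subgraph, which can be the whole interference graph. We determine the memory needed to remove this requirement. For fixed $\alpha\in(0,1)$, every connected interference graph with $N$ players and average degree at least $N^\alpha$ has a spanning tree on which gossip converges using at most $\lfloor1/\alpha\rfloor+o(1)$ times the least total number of estimates. For $\alpha>1/2$ the extra memory is thus a vanishing fraction. The constant $\lfloor1/\alpha\rfloor$ is optimal over graphs of average degree $N^{\alpha+o(1)}$, even if $N^{1+o(1)}$ links are allowed. The lower bound uses random graphs and needs no girth conjecture.

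## I. INTRODUCTION

In a graphical game, the cost of a player depends only on the player's own action and the actions of its neighbors in an *interference graph* $G_I$. To find an equilibrium without a coordinator, players keep estimates of other players' actions and reconcile them over a *communication graph* $G_C$. Such a scheme consumes two resources: links and stored estimates.

Salehisadaghiani and Pavel [1], [2] minimize the second resource by letting each player estimate only its interference neighbors. They prove convergence when $G_m\subseteq G_C\subseteq G_I$, where $G_m$ is a maximal triangle-free spanning subgraph of $G_I$. If $G_I$ is bipartite, this keeps every link. Their earlier algorithm [3] runs on any spanning tree, but every player estimates every action.

In this work we ask how far the lower bound $G_m$ can be relaxed if players may hold a few additional estimates as relays. We keep the restriction $G_C\subseteq G_I$. We call the total number of estimates, divided by the number used in [1], the *overhead*.

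*Literature review.* Gossip methods for equilibrium seeking appear in [3], [4]. Relays chosen by Steiner trees were used in distributed optimization by Mota et al. [5]. The closest work is the Estimation Network Design framework of Bianchi and Grammatico [6]. It proves convergence for general assignments of estimates, and it poses memory minimization on a given communication graph as a Steiner problem. Our model is the undirected case of theirs, with $G_C$ also open to design. To our knowledge, the worst-case value of this optimum was not known. Minimizing links without relays is an instance of topic-connected overlay design [7].

General graph tools give some bounds. Let $G_I$ have average degree $N^\alpha$ and put $k=\lfloor1/\alpha\rfloor$. Greedy spanners [8] give overhead $2k+1$ with $O(N^{1+1/(k+1)})$ links. Low-stretch spanning trees [9], [10] give overhead $O(\log N\log\log N)$. Combining the latter with sparse partitions [11]–[13] gives a tree with overhead $O(k)$, as Lemma 2 below records.

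We find the exact constant.

- Every connected $G_I$ of average degree at least $N^\alpha$ has a spanning tree with overhead at most $k+o(1)$ (Theorem 2).
- Some graphs of average degree $N^{\alpha+o(1)}$ force overhead $k-o(1)$, even with $N^{1+o(1)}$ links (Theorem 3, Corollary 1).
- On random bipartite graphs of degree $N^\alpha$, keeping any vanishing fraction of the links forces overhead $1/\alpha-1-o(1)$. Moreover, bounded overhead with $O(N)$ links forces a very uneven load (Theorem 4).

The upper bound counts the steps at which a random walk spreads quickly, an idea related to the random-walk argument of [14]. It then couples the walks of all players so that they form a forest. The coupling builds on correlated sampling [15], [16].

### A. Graph Theory Notions

We write $H[S]$ for the subgraph of $H$ induced by $S$, and $\mathrm{dist}_H$ for distance in $H$. The distance to an empty or unreachable set is infinite. The adjacency matrix of $H$ is $A_H$, with spectral norm $\|A_H\|$. The girth is the length of a shortest cycle. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $N\to\infty$.

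## II. PROBLEM STATEMENT

Let $V=\{1,\dots,N\}$ be the players. Let $N_I(j)$ be the set of neighbors of $j$ in $G_I=(V,E_I)$, and let $\tilde N_I(j)=N_I(j)\cup\{j\}$. The average degree is $d=2|E_I|/N$.

**Assumption 1.** The interference graph is a connected simple graph with $N\ge2$.

Player $i$ chooses $x_i\in\Omega_i$ to minimize a cost $J_i$ that depends on the actions in $\tilde N_I(i)$. Put $F(x)=[\nabla_{x_i}J_i(x)]_{i\in V}$.

**Assumption 2.** Each $\Omega_i$ is a nonempty compact interval. Each $J_i$ is convex and differentiable in $x_i$. The map $F$ is Lipschitz and strictly monotone on $\prod_i\Omega_i$.

The game then has a unique Nash equilibrium $x^*$. It satisfies $x_i^*=T_{\Omega_i}[x_i^*-aF_i(x^*)]$ for all $a>0$, where $T_{\Omega_i}$ is the projection onto $\Omega_i$.

**Definition 1.** A *design* consists of a connected spanning subgraph $G_C=(V,E_C)$ of $G_I$ and sets $S_j\supseteq\tilde N_I(j)$ for $j\in V$. Every player in $S_j\setminus\{j\}$ stores an estimate of $x_j$. The design is *feasible* if every $G_C[S_j]$ is connected. Its *overhead* is
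$$\lambda=\frac1{Nd}\sum_{j\in V}(|S_j|-1).$$

Always $\lambda\ge1$. The design in [1] has $\lambda=1$, and the one in [3] has $\lambda=(N-1)/d$.

**Remark 1.** If $G_I$ is triangle-free, each $G_I[\tilde N_I(j)]$ is a star. A feasible design with $\lambda=1$ must then have $G_C=G_I$. On such graphs, the condition of [1] cannot be improved without extra memory.

Our goal is to find the least overhead of a feasible design with few links.

## III. ASYNCHRONOUS GOSSIP-BASED ALGORITHM

We run the iteration of [1] with $S_j$ in place of $\tilde N_I(j)$.

1- ***Initialization Step:*** Each $i\in S_j$ picks $\tilde x^i_j\in\Omega_j$. The owner's value $\tilde x^j_j$ is the action $x_j$.

2- ***Gossiping Step:*** At time $t=1,2,\dots$, a uniformly random player $u$ calls a uniformly random $G_C$-neighbor $v$. For every $j$ with $u,v\in S_j$, each of $u,v$ other than $j$ replaces its estimate of $x_j$ by $(\tilde x^u_j+\tilde x^v_j)/2$.

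3- ***Local Step:*** Each $i\in\{u,v\}$ sets
$$x_i\leftarrow T_{\Omega_i}\big[x_i-a_{t,i}F_i(\tilde x^i)\big],\qquad a_{t,i}=\frac1{1+\nu_{t-1}(i)}.$$
Here $\tilde x^i$ lists the values held by $i$, and $\nu_{t-1}(i)$ counts the earlier calls involving $i$.

## IV. CONVERGENCE FOR DIMINISHING STEP SIZE

The next theorem justifies Definition 1. The argument is the standard one of [2], [4], and the connectivity condition is that of [5], [6].

**Theorem 1.** *Let Assumption 1 hold.*

*i) On a feasible design, $x(t)\to x^*$ almost surely for every game satisfying Assumption 2.*

*ii) If some $i\in N_I(j)$ lies outside the component of $j$ in $G_C[S_j]$, convergence to $x^*$ fails for some such game and initialization.*

In the remaining case, deleting the components of $G_C[S_j]$ that do not contain $j$ leaves the actions unchanged and gives a feasible design.

*Proof.* i) Constants in this proof may depend on the game and the design. Let $\mathcal M_t$ be the history before call $t$. Let $e(t)$ stack the errors $\tilde x^i_j-x_j$, $i\ne j$, at that moment.

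Since $\nu_{t-1}(i)$ is binomial with parameters $t-1$ and some $p_i>0$, we have $\mathbb E\,a_{t,i}^2\le2/(p_it)^2$. By Cauchy–Schwarz,
$$\mathbb E\,|p_ia_{t,i}-1/t|=t^{-1}\,\mathbb E\big[a_{t,i}\,|p_it-1-\nu_{t-1}(i)|\big]=O(t^{-3/2}).$$

The gossiping step is a linear map $W_t$ that averages pairs of errors or halves single errors. It never increases the norm. If no possible call decreases $\|e\|$, connectivity of the graphs $G_C[S_j]$ forces $e=0$. Hence $\mathbb E\|W_te\|^2\le\gamma\|e\|^2$ for some $\gamma<1$. The local step changes $e$ by $O(\sum_ia_{t,i})$. Therefore $\|e(t+1)\|_{L^2}\le\sqrt\gamma\,\|e(t)\|_{L^2}+O(1/t)$, and $\|e(t)\|_{L^2}=O(1/t)$.

Put $Y_t=\|x(t)-x^*\|^2$ and $g(x)=(F(x)-F(x^*))^T(x-x^*)$. Projections are nonexpansive, so
$$\mathbb E[Y_{t+1}\mid\mathcal M_t]\le Y_t-\frac2t\,g(x(t))+C\sum_i\Big(a_{t,i}^2+a_{t,i}\|e(t)\|+|p_ia_{t,i}-1/t|\Big).$$
The last term has summable expectation. By the Robbins–Siegmund theorem [17], almost surely $Y_t$ converges and $\sum_tg(x(t))/t<\infty$. Compactness and strict monotonicity give a subsequence tending to $x^*$, so $Y_t\to0$.

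ii) Take $\Omega_v=[0,1]$ and $J_v=\frac12\big(x_v-\frac12-\frac1{2N}\sum_{u\in N_I(v)}x_u\big)^2$. This game is strongly monotone, $F(x^*)=0$, and $x^*\in[\frac12,1]^N$. Start from zero. Since $a_{t,v}\le1$, induction shows that $x_u$ and all its estimates stay in $[0,x_u^*]$. Player $i$'s estimate of $x_j$ stays zero. Hence $x_i(t)\le x_i^*-x_j^*/(2N)$ for all $t$. ∎

## V. MEMORY ON A SPANNING TREE

Fix $\alpha\in(0,1)$ and $k=\lfloor1/\alpha\rfloor$. In this section $G_I$ satisfies Assumption 1, $d\ge N^\alpha$, and $N$ is large. All $o(\cdot)$ terms are uniform in $G_I$.

The construction has three steps:

1. We show that a random walk from a neighbor of $j$ has, on average, at most $k+o(1)$ positions that are not shared with other neighbors of $j$ (Lemma 1).
2. We show that any shallow forest extends to a spanning tree with a cheap backbone for each action (Lemma 2).
3. We couple the random walks into a shallow forest in which the shared positions occupy few vertices (Lemma 3).

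Fix $\alpha'$ with $1/(k+1)<\alpha'<\alpha$, and put
$$\theta=N^{\alpha'},\qquad d_0=d/\ln N.$$
Repeatedly delete vertices of degree less than $d_0$ from $G_I$, and call the result $G_0$. This removes at most $Nd_0=o(Nd)$ edges. The graph $G_0$ need not be connected.

Let $P$ be the transition matrix of the simple random walk on $G_0$. Its nonzero entries are at least $1/N$, and $P^s(u,v)\le1/d_0$ for $s\ge1$. For a walk $\omega$, let $w(\omega)$ be the product of the entries of $P$ along it. For a single vertex, $w=1$.

**Definition 2.** Let $(c_0,c_1,\dots)$ be a walk in $G_0$ and let $j$ be a $G_0$-neighbor of $c_0$. Position $s$ is *shared for $j$* if
$$P^s(c_0,c_s)\le\theta\,P^{s+1}(j,c_s),\tag{1}$$
and *private* otherwise. Let $q_s$ be the probability that position $s$ is private when $(j,c_0)$ is a uniform ordered pair of adjacent vertices of $G_0$ and the walk from $c_0$ is random.

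The quantity $P^{s+1}(j,v)$ is the average of $P^s(i,v)$ over the neighbors $i$ of $j$. So (1) says that $c_s$ is also a likely destination for other neighbors of $j$. Position 0 is always private, because $\theta<d_0$.

**Lemma 1.** *For every fixed $m$, $\ \sum_{s<m}q_s\le k+o(1)$.*

*Proof.* Let $X_0,\dots,X_m$ be a random walk on $G_0$ with $X_0$ chosen proportionally to degree. Put $r_s=P^s(X_s,X_0)>0$, so that $r_0=1$. By reversibility, $(X_{s+1},X_s,\dots,X_0)$ has the law of $(j,c_0,\dots,c_s)$. Hence $q_s=\Pr(r_s>\theta r_{s+1})$. Call this event a *drop* at step $s$.

Given $X_s=i$ and $X_{s+1}=j$, the vertex $X_0$ has law $P^s(i,\cdot)$. Therefore
$$\mathbb E\Big[\frac{r_{s+1}}{r_s}\,\Big|\,X_s=i,\ X_{s+1}=j\Big]=\sum_{v:\,P^s(i,v)>0}P^{s+1}(j,v)\le1.$$
In the same way, $\mathbb E[1/r_m\mid X_m]\le N$. By Markov's inequality, with probability at least $1-(m+1)/\ln N$,
$$r_{s+1}\le r_s\ln N\ \text{ for all }s<m,\qquad r_m\ge\frac1{N\ln N}.$$
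On this event, $k+1$ drops would give $r_m\le\theta^{-(k+1)}(\ln N)^m<1/(N\ln N)$, a contradiction. The expected number of drops is thus at most $k+m(m+1)/\ln N$. ∎

The next lemma combines the exponential-shift clustering of [12], analyzed as in [13], with the following theorem of Alon, Karp, Peleg and West [9]. *Every connected multigraph on at most $N$ vertices has a spanning tree in which the average, over all edges, of the tree distance between the endpoints is at most $\exp(O(\sqrt{\ln N\ln\ln N}))=N^{o(1)}$.*

**Lemma 2.** *Fix $L\ge1$ and put $\Phi=51kL$. Let $\mathcal F$ be a spanning forest of $G_I$ whose components have diameter at most $2L$. There are a spanning tree $\mathcal T\supseteq\mathcal F$ of $G_I$ and sets $B_j\ni j$, connected in $\mathcal T$, such that*
$$\sum_j|B_j|=o(Nd),\qquad\mathrm{dist}_{\mathcal T}(i,B_j)\le\Phi\quad\text{for all }i\in N_I(j).$$

*Proof.* Contract each component of $\mathcal F$ to a node, obtaining a graph $G'$. Give the nodes independent exponential variables $\delta_v$ of rate $\xi=\ln N/(2k+2)$. Assign each node $u$ to the almost surely unique $v$ that maximizes $\delta_v-\mathrm{dist}_{G'}(u,v)$. Then $\mathrm{dist}_{G'}(u,v)\le\delta_v$. By the triangle inequality, every node on a shortest path from $u$ to $v$ is also assigned to $v$. Thus each cluster has a spanning tree of radius at most $\max_v\delta_v$. This maximum is at most $4(k+1)$ with probability at least $1-1/N$.

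Fix a player $j$, let $\bar j$ be its node, and put $f_v=\delta_v-\mathrm{dist}_{G'}(\bar j,v)$. If the cluster of $v$ meets $N_I(j)$, then $f_v\ge\max_{u\ne v}f_u-2$. For every real $y$ we have $\Pr(\delta_v\ge y-2)\le e^{2\xi}\Pr(\delta_v\ge y)$. Conditioning on the other variables, the expected number of clusters meeting $N_I(j)$ is at most
$$e^{2\xi}\sum_v\Pr\big(f_v\ge\max_{u\ne v}f_u\big)=N^{1/(k+1)}.$$

Choose an outcome with all radii at most $4(k+1)$ and with at most $2N^{1+1/(k+1)}$ pairs ($j$, cluster meeting $N_I(j)$). Adding the cluster trees to $\mathcal F$ gives a forest $\mathcal F'$. Its components have diameter at most $(8k+9)(2L+1)\le\Phi$.

For each $j$, and each cluster that meets $N_I(j)$ but does not contain $j$, mark one edge from $j$ into that cluster. The marked edges form a connected multigraph on the clusters. Add its tree from [9] to $\mathcal F'$ to obtain $\mathcal T$. The $\mathcal T$-paths joining the ends of the marked edges have average length $(\Phi+1)N^{o(1)}$.

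Let $B_j$ consist of $j$ and these paths for the edges marked by $j$. Then $\sum_j|B_j|\le N^{1+1/(k+1)+o(1)}=o(Nd)$. Every $i\in N_I(j)$ lies in a component of $\mathcal F'$ that meets $B_j$, which gives the distance bound. ∎

Lemma 2 with the edgeless forest already gives overhead $O(k)$. The exact constant comes from the following choice of forest.

**Lemma 3.** *Fix integers $L,\Phi\ge1$. There are a spanning forest $\mathcal F$ of $G_I$ with components of diameter at most $2L$, and sets $Z_j\subseteq V$ with $\sum_j|Z_j|=o(Nd)$, such that*
$$\sum_j\sum_{i\in N_I(j)}\min\{\mathrm{dist}_{\mathcal F}(i,Z_j),\Phi\}\le\Big(\sum_{s<L}q_s+\Phi q_L+o(1)\Big)Nd.\tag{2}$$

*Proof.* A *route* is a walk $c=(c_0,\dots,c_L)$ in $G_0$. For $1\le s\le L$, its *tail of level $s$* is $(c_s,\dots,c_L)$. The length of a tail determines its level. Define
$$\beta_L(c)=P^L(c_0,c_L),\qquad\beta_s(c)=\frac{P^s(c_0,c_s)P(c_s,c_{s+1})}{P^{s+1}(c_0,c_{s+1})}\quad(1\le s<L).$$
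Thus $\beta_s(c)$ is the probability that the walk from $c_0$ is at $c_s$ at time $s$, given its positions at times $s+1,\dots,L$. These products telescope:
$$\prod_{h=s}^L\beta_h(c)=P^s(c_0,c_s)\,w(c_s,\dots,c_L).\tag{3}$$
For $s\le r<L$, the inequality $P^{r+1}(c_0,c_{r+1})\ge P^s(c_0,c_s)P^{r+1-s}(c_s,c_{r+1})$ gives
$$\prod_{h=s}^r\beta_h(c)=\frac{P^s(c_0,c_s)\,w(c_s,\dots,c_{r+1})}{P^{r+1}(c_0,c_{r+1})}\le\frac{w(c_s,\dots,c_{r+1})}{P^{r+1-s}(c_s,c_{r+1})}.\tag{4}$$
The last expression does not depend on $c_0$.

*Sampling.* Put
$$\Gamma=(\ln N)^L,\quad\rho=(\ln N)^{-L-1},\quad R=\lceil\rho^{-L}\ln N\rceil,\quad\mu=R\rho^L\ge\ln N.$$
For each round $a\in\{1,\dots,R\}$ and each tail $\omega$, draw an independent label $U^a_\omega$, uniform on $[0,1]$. Routes with a common tail use the same label for it. Call $(a,c)$ *open* if
$$U^a_{(c_s,\dots,c_L)}\le\rho\,\beta_s(c)\quad\text{for }s=1,\dots,L.$$
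By (3), this has probability $\rho^Lw(c)$.

A product of $l$ independent labels is at most $y\le1$ with probability $y\sum_{h<l}(\ln(1/y))^h/h!$. So for $1\le l\le L$ and large $N$,
$$\Pr(\text{the product is at most }y)\le\Gamma y\qquad\text{whenever }y\ge N^{-L-1}.\tag{5}$$
Every positive threshold used below is at least $N^{-L-1}$.

*Each vertex has many open routes.* Let $O_i$ count the open pairs $(a,c)$ with $c_0=i$. Then $\mathbb E\,O_i=\mu$. Condition on such a pair being open. Let $c'$ be another route from $i$, last differing from $c$ at position $r$. Then $(a,c')$ is open with conditional probability $\rho^r\prod_{h=1}^r\beta_h(c')$. For fixed $r$, these probabilities sum to at most $\rho^r$. Since rounds are independent,
$$\mathrm{Var}\,O_i\le\mu(1+\rho+\dots+\rho^L)\le2\mu.\tag{6}$$

*Few open routes collide.* Call $(a,\omega)$ *active* if $\omega$ is a tail of a route that is open in round $a$. Call an open pair $(a,c)$ *clean* if:

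- $c$ repeats no vertex, and
- whenever $(a',\omega)$ is active and $\omega$ begins at a vertex of $c$, we have $a'=a$ and $\omega$ is a tail of $c$.

The routes from $i$ that repeat a vertex have total weight at most $L^2/d_0$. Fix a route $c$ without repetition and condition on $(a,c)$ being open. This affects only the round-$a$ labels of the tails of $c$. Let $\omega=(v_s,\dots,v_L)$ be a tail whose first vertex $v_s=v$ lies on $c$. There are two ways in which $\omega$ can violate cleanness.

First, $(a',\omega)$ may be active with $a'\ne a$. By (3), the round-$a'$ labels of $(v_h,\dots,v_L)$, $s\le h\le L$, then have product at most $w(\omega)/d_0$. For fixed $v$ and $s$, the weights $w(\omega)$ sum to 1. By (5), the total probability of such violations is at most $R(L+1)L\Gamma/d_0$.

Second, $(a,\omega)$ may be active although $\omega$ is not a tail of $c$. Let $r\ge s$ be the largest index with $v_r\ne c_r$. The labels of $(v_h,\dots,v_L)$, $s\le h\le r$, are independent of the conditioning. By (3) and (4), their product is at most $\rho\,\pi(\omega)$, where
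$$\pi(\omega)=\begin{cases}w(\omega),&r=L,\\[2pt] w(v_s,\dots,v_{r+1})\big/P^{r+1-s}(v,c_{r+1}),&r<L.\end{cases}$$
For fixed $v,s,r$, the part of $\omega$ after position $r$ is fixed, so the values $\pi(\omega)$ sum to at most 1. By (5), the total probability of such violations is at most $(L+1)L^2\Gamma\rho$.

Since $\Gamma\rho=1/\ln N$ and $R$ is polylogarithmic, the expected number of open pairs from $i$ that are not clean is $O(\mu/\ln N)$. Put $\tau=(\ln N)^{-1/3}$, and call $i$ *good* if at least $(1-\tau)\mu$ clean pairs start at $i$. By (6) and the inequalities of Chebyshev and Markov, each vertex of $G_0$ is good with probability $1-o(1)$.

*The forest.* For a route $c$ and a $G_0$-neighbor $j$ of $c_0$, let $\sigma(j,c)$ be the first position of $c$ shared for $j$, or $\Phi$ if there is none. Then
$$\sigma(j,c)\le\#\{s<L:\ s\text{ is private}\}+\Phi\cdot\mathbf 1[L\text{ is private}].\tag{7}$$
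Let $\mathrm{cost}(c)=\sum_j\sigma(j,c)$. Each good vertex keeps a cheapest clean pair starting from it. Let $\mathcal F$ be the union of the kept routes, with all other players isolated.

Suppose $v$ is at position $s\ge1$ of a kept route. The tail of that route from $v$ is active. By cleanness, every kept route through $v$ has this same tail, with $v$ at position $s$. So every vertex on a kept route has a unique position. Unless that position is $L$, it also has a unique successor, whose position is one higher. Hence $\mathcal F$ is a forest of rooted trees of depth at most $L$.

The route kept by a good vertex $i$ costs at most the sum of the costs of all open pairs from $i$, divided by $(1-\tau)\mu$. By (7), the expected total cost of the kept routes is therefore at most
$$\frac1{1-\tau}\sum_cw(c)\,\mathrm{cost}(c)\le\frac{Nd}{1-\tau}\Big(\sum_{s<L}q_s+\Phi q_L\Big).\tag{8}$$

*The sets $Z_j$.* Let $Z_j$ consist of all vertices $c_s$ such that $c$ is open in some round, $c_0$ is a $G_0$-neighbor of $j$, and position $s$ is shared for $j$. For $j$ outside $G_0$, let $Z_j=\emptyset$.

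A shared position has $s\ge1$. Write $\omega=(c_s,\dots,c_L)$. By (1) and (3), the labels of $\omega$ and its shorter tails have product at most $\theta P^{s+1}(j,c_s)w(\omega)$ in that round. These thresholds sum to $\theta$ over all tails of level $s$. By (5),
$$\mathbb E|Z_j|\le RL\Gamma\theta=o(d/\ln N).$$

If $ij$ is an edge of $G_0$ and $i$ keeps the route $c$, the corresponding term of (2) is at most $\sigma(j,c)$. The expected number of other terms is $o(Nd)$, and each is at most $\Phi$. By (8), the left side of (2) plus $\ln N\sum_j|Z_j|$ has expectation at most the right side of (2). Any outcome not exceeding this expectation proves the lemma. ∎

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$. For all large $N$, every connected $G_I$ with $d\ge N^\alpha$ has a feasible design in which $G_C$ is a spanning tree and*
$$\lambda\le\lfloor1/\alpha\rfloor+\varepsilon.$$

*Proof.* Fix $m$ with $\sum_{s=1}^m1/s>102k(k+1)/\varepsilon$. By Lemma 1, $\sum_{s=1}^mq_s\le k+1$ for large $N$. So some $L\in\{1,\dots,m\}$ has $Lq_L\le\varepsilon/(102k)$. With $\Phi=51kL$ this reads $\Phi q_L\le\varepsilon/2$.

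Apply Lemma 3 and then Lemma 2, and take $G_C=\mathcal T$. Start with $S_j=B_j$ and treat each $i\in N_I(j)$ as follows.

- If $\mathrm{dist}_{\mathcal F}(i,Z_j)\le\Phi$, add the path from $i$ to a nearest $z\in Z_j$. Also add the $\mathcal T$-path from $z$ to $B_j$, which has length at most $2\Phi$.
- Otherwise add the $\mathcal T$-path from $i$ to $B_j$, which has length at most $\Phi$.

The resulting set contains $\tilde N_I(j)$ and is connected in $\mathcal T$. Moreover,
$$|S_j|\le|B_j|+2\Phi|Z_j|+\sum_{i\in N_I(j)}\min\{\mathrm{dist}_{\mathcal F}(i,Z_j),\Phi\}.$$
Summing over $j$ and using Lemmas 1–3 gives $\lambda\le k+\varepsilon/2+o(1)$. The error term is uniform because $L$ takes at most $m$ values. ∎

**Remark 2.** On a tree design, $2(N-1)$ scheduled calls make all estimates exact. Root the tree, sweep the edges upward and then downward, and send $x_j$ once across each edge of $\mathcal T[S_j]$. Exactly $\lambda Nd$ numbers are sent. So one full-information projected gradient step costs $2(N-1)$ calls and at most $(k+o(1))Nd$ transmitted numbers. On a triangle-free graph, the same refresh in the design of [1] takes $Nd/2$ calls.

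## VI. LOWER BOUNDS

In this section $N=2n$. The graph $G_I$ is the random bipartite graph with sides $V_1,V_2$ of size $n$, each edge being present independently with probability $p=D/n$. We assume $D\ge N^{\Omega(1)}$. W.h.p. $G_I$ is connected and all its degrees are $(1+o(1))D$. A design may depend on $G_I$ in any way. Its number of links is at most $bN$, where $b=b(N)\ge1$.

We first show that a sparse subgraph has few short walks, however its hubs are arranged. The proof is a simple form of the discrepancy method of [18].

**Lemma 4.** *W.h.p. every $H\subseteq G_I$ with at most $bN$ edges satisfies $\|A_H\|^2\le bD\ln^4N$.*

*Proof.* For nonempty $X\subseteq V_1$ and $Y\subseteq V_2$, let $e(X,Y)$ count the edges of $G_I$ between them. We have $\mathbb E\exp(e(X,Y))\le\exp(2p|X||Y|)$. Markov's inequality and a union bound show that w.h.p., for all $X,Y$,
$$e(X,Y)\le2p|X||Y|+3(|X|+|Y|)\ln N.$$
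The corresponding count $e_H(X,Y)$ is also at most $bN$ and at most $2D\min(|X|,|Y|)$. Bounding each minimum below by a geometric mean,
$$\begin{aligned}e_H(X,Y)&\le\min\{bN,\ 2p|X||Y|\}+\min\{2D\min(|X|,|Y|),\ 6\max(|X|,|Y|)\ln N\}\\&\le6\sqrt{bD\ln N}\,\sqrt{|X||Y|}.\end{aligned}$$

Now $\|A_H\|$ is the maximum of $\sum_{uv\in H}y_uz_v$ over nonnegative unit vectors $y$ on $V_1$ and $z$ on $V_2$. Terms with a factor at most $N^{-2}$ contribute at most 1. For $0\le h\le2\log_2N$, let $X_h=\{u:2^{-h-1}<y_u\le2^{-h}\}$. Then $\sum_h4^{-h}|X_h|\le4$, so $\sum_h2^{-h}\sqrt{|X_h|}=O(\sqrt{\ln N})$. The same holds for $z$. Summing over pairs of classes gives $\|A_H\|=O(\sqrt{bD}\,\ln^{3/2}N)$. ∎

**Theorem 3.** *Fix an integer $k\ge2$ and suppose that*
$$b\ln N=o(D),\qquad D\,(bD\ln^4N)^{k-1}=o(N).\tag{9}$$
*W.h.p. every feasible design with at most $bN$ links has $\lambda\ge k-o(1)$.*

*Proof.* Call two vertices *close* in $H$ if their distance is at most $2k-2$. Put $Q=(2k-1)(bD\ln^4N)^{k-1}$, so that $DQ=o(n)$. By Lemma 4, w.h.p. each $H\subseteq G_I$ with at most $bN$ edges has at most $\sum_{s=0}^{2k-2}\mathbf 1^TA_H^s\mathbf 1\le NQ$ ordered close pairs.

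Let $\mathcal H$ be the family of all bipartite graphs on $(V_1,V_2)$ with at most $bN$ edges and at most $NQ$ ordered close pairs. This family does not depend on $G_I$, and $|\mathcal H|\le(n^2+1)^{bN}=e^{o(nD)}$.

Fix $\varepsilon\in(0,1/5)$ and $H\in\mathcal H$. Call a vertex *crowded* if it is close to more than $Q/\varepsilon$ vertices. At most $2\varepsilon n$ vertices are crowded.

For $j\in V_1$, scan $V_2$ in a fixed order. Skip a vertex if it is crowded or close to a vertex already accepted. Otherwise test whether it is adjacent to $j$ in $G_I$, and accept it if so. Stop after $\lceil D\rceil$ acceptances or $n'=\lceil(1-3\varepsilon)n\rceil$ tests.

At most $2\varepsilon n+\lceil D\rceil Q/\varepsilon\le n-n'$ vertices are skipped, so the scan cannot run out of vertices. The number accepted therefore has the law of $\min\{\mathrm{Bin}(n',p),\lceil D\rceil\}$. Say that $j$ *fails* if this number is below $(1-4\varepsilon)D$. By Chernoff's bound, this has probability at most $e^{-\varepsilon^2D/2}$.

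The scans of different $j\in V_1$ are independent. So the probability that at least $\varepsilon n$ of them fail is at most $2^ne^{-\varepsilon^3nD/2}$. The same holds for $V_2$. By a union bound, w.h.p. fewer than $\varepsilon N$ players fail, simultaneously for all $H\in\mathcal H$.

Now take a feasible design, put $H=G_C$, and let $j$ be a player that does not fail. Its accepted vertices lie in $S_j$ and are pairwise at distance at least $2k-1$. The balls of radius $k-1$ around them are therefore disjoint. Since $H[S_j]$ is connected, it contains a path leaving each ball from its center. That path has at least $k$ vertices in the ball. Hence $|S_j|\ge k(1-4\varepsilon)D$.

It follows that $\lambda\ge k(1-\varepsilon)(1-4\varepsilon)-o(1)$, and $\varepsilon$ was arbitrary. ∎

Theorems 2 and 3 together determine the worst case.

**Corollary 1.** *Fix $\alpha\in(0,1)$ and a function $b$ with $1\le b=N^{o(1)}$.*

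*i) Every sequence of connected interference graphs with $d=N^{\alpha+o(1)}$ has feasible tree designs with $\lambda\le\lfloor1/\alpha\rfloor+o(1)$.*

*ii) For some such sequence, every feasible design with at most $bN$ links has $\lambda\ge\lfloor1/\alpha\rfloor-o(1)$.*

*Proof.* Let $k=\lfloor1/\alpha\rfloor$. For i), apply Theorem 2 with any exponent in $(1/(k+1),\alpha)$. Part ii) is trivial for $k=1$. For $k\ge2$, the choice $D=N^\alpha/(b\ln^5N)$ satisfies (9). ∎

If $\alpha<1/2$ and $1/\alpha$ is not an integer, (9) also holds with $D=N^\alpha$ and $b$ a small fixed power of $N$. The next bound applies to much denser communication graphs, and it also accounts for the load of individual players.

**Theorem 4.** *Let $D=N^{\alpha+o(1)}$ with $\alpha\in(0,1)$ fixed, let $1\le b=o(D)$, and let $K=K(N)\ge1$. W.h.p. every feasible design with at most $bN$ links, in which each player belongs to at most $KD$ of the sets $S_j$, satisfies*
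$$\lambda\ge(1-o(1))\,\frac{(1-\alpha)\ln N}{\ln\big(8e\min\{D,bK\}\big)}.$$

*Proof.* Fix a small $\varepsilon>0$. Put $M=\min\{D,bK\}$ and $\ell=(1-2\varepsilon)\ln(1/p)/\ln(8eM)$. It suffices to show $\lambda\ge(1-o(1))\ell$. Since $\lambda\ge1$, we may assume $\ell\ge1$. We may also assume that $G_I$ has at least $(1-\varepsilon)nD$ edges and maximum degree at most $2D$.

Suppose that a design as in the statement has $\sum_{j\in V_1}|S_j|\le y:=\ell nD$. For each $j\in V_1$ in turn, explore $G_C[S_j]$ by breadth-first search from $j$. When processing a vertex, write one bit for each of its links in $G_C$, equal to 1 if that link discovers a new member of $S_j$. Together with $G_C$, the resulting string determines all $S_j$ with $j\in V_1$.

The string has at most $y$ ones, and its length is
$$\sum_{j\in V_1}\sum_{v\in S_j}\deg_{G_C}(v)\le\min\{2Dy,\ 2bN\cdot KD\}\le4My.$$
After padding with zeros, there are at most $(4eM)^y$ such strings. There are $e^{o(nD\ln N)}$ choices of $G_C$.

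Given these choices, $E_I$ is a subset of the at most $y$ pairs $(j,i)$ with $j\in V_1$ and $i\in S_j\cap V_2$. There are at most $2^y$ subsets. Each subset of size at least $(1-\varepsilon)nD$ is present in $G_I$ with probability at most $p^{(1-\varepsilon)nD}$. So such a design exists with probability at most
$$e^{o(nD\ln N)}(8eM)^y\,p^{(1-\varepsilon)nD}=e^{o(nD\ln N)}p^{\varepsilon nD}=o(1).$$
The same argument applies to $V_2$. Hence w.h.p. $\sum_j|S_j|>\ell ND$, which gives the claim. ∎

**Remark 3.** Taking $K=N$ removes the load restriction. On these graphs, every feasible design with $o(|E_I|)$ links then has $\lambda\ge1/\alpha-1-o(1)$. It saves at most $1+o(1)$ over the tree of Theorem 2.

Next take $K=N^\kappa$ with fixed $0<\kappa<(1-\alpha)/\lambda_0$. Every feasible design with $O(N)$ links and overhead at most a constant $\lambda_0$ then places some player in more than $N^\kappa D$ sets. So Theorem 2 cannot hold player by player.

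## VII. EXAMPLES

For a random bipartite graph with $D=N^{0.4}$, the following hold w.h.p.

| Design | Links | Overhead |
|---|---|---|
| Neighbors only [1] | $(\frac12+o(1))N^{1.4}$ | $1$ |
| All actions, on a tree [3] | $N-1$ | $(1+o(1))N^{0.6}$ |
| Theorem 2 | $N-1$ | $2+o(1)$ |
| Any feasible design (Theorem 3) | at most $N^{1.19}$ | at least $2-o(1)$ |

For $D=N^{0.6}$, overhead exactly 1 requires all $(\frac12+o(1))N^{1.6}$ links, by Remark 1. Overhead $1+o(1)$ requires only $N-1$.

For a deterministic example, let $G_I$ have girth greater than $2k$. In $G_I-j$, the balls of radius $k-1$ around the neighbors of $j$ are disjoint. If $ij\in E_I\setminus E_C$, a path from $i$ to $j$ in $G_C[S_j]$ must first reach another neighbor of $j$. It therefore has at least $k$ vertices in the ball around $i$. Thus every feasible design has
$$\lambda\ge k-(k-1)\,|E_C|/|E_I|.$$
For $k=2,3,5$, incidence graphs of projective planes and the graphs of [19] have girth $2k+2$ and degree $\Theta(N^{1/k})$. On these graphs, the tree of Corollary 1 is asymptotically optimal among all feasible designs with $o(|E_I|)$ links.

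## VIII. CONCLUSIONS

For interference graphs of average degree $N^{\alpha+o(1)}$, the maximal triangle-free subgraph of [1] can be replaced by a spanning tree. The worst-case price is a factor $\lfloor1/\alpha\rfloor$ in total memory, and $N^{1+o(1)}$ links do not lower it.

The results are asymptotic, and the tree is computed from the whole interference graph. The lower bounds concern estimates of individual actions exchanged over subgraphs of $G_I$. They do not cover schemes that encode several actions in one number or reuse one register for several actions. We prove no convergence rate for random gossip on the tree. That rate remains open, as does the exact overhead for link budgets between those of Theorems 3 and 4.
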